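# Symmetric Chattering and Exact Optimizer Recovery in Anytime-Feasible Quadratic Resource Allocation With Equalized Delays

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** This paper asks what nonlinear Laplacian-gradient allocation does when it fails to converge. We consider a fixed connected undirected network, an odd monotone nonlinearity acting on gradient differences, and delays buffered to a common value $\tau$. For quadratic costs we find a functional that is non-increasing at every step size. If the nonlinearity is strictly increasing, then along every bounded trajectory the average of two iterates taken $2\tau+1$ steps apart converges to the exact optimizer. This average is feasible and needs no extra communication. For signum powers with exponent in $(0,1)$, every trajectory is bounded and approaches a cycle of period dividing $4\tau+2$, whatever the step size and delay. The same functional gives the exact step-size threshold for the class of odd, monotone, sector-bounded nonlinearities. For smooth strongly convex costs and these signum powers, the average is second-order accurate in time-averaged root mean square, and a local correction makes it exact under a double time-scale scheme.

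**INDEX TERMS** Anytime feasibility, chattering, Lyapunov functional, resource allocation, time delay.

## I. INTRODUCTION

Laplacian-gradient protocols divide a fixed amount of resource by repeated transfers between neighbors, so every iterate meets the demand. Doostmohammadian *et al.* [1] allow these transfers to be delayed and to pass through an odd monotone nonlinearity. They study convergence for sector-bounded nonlinearities and small step sizes. For the non-Lipschitz signum powers used for acceleration, they observe that the iterates chatter, leaving a residual that must be traded against the step size [1, Sec. III-C and Remark 3(iii)].

We ask whether this chattering has a structure from which the optimizer can be read. Oddness, which serves in [1] to conserve the resource, turns out to supply one. For quadratic costs on a fixed undirected network, with a common delay $\tau$ and a strictly increasing odd nonlinearity on gradient differences, every bounded trajectory satisfies

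$$\mathbf x(k)+\mathbf x(k+2\tau+1)\longrightarrow 2\mathbf x^*.$$

In the limit, the network reflects its state through the optimizer $\mathbf x^*$ every $2\tau+1$ steps.

### A. RELATED LITERATURE

Sufficient step-size bounds for nonlinear delayed allocation are proposed in [1], [2]. Recent work on signum-based methods describes a trade-off between speed and optimality gap [3], or bounds a step-dependent neighborhood of the optimizer [4]. The exact threshold for the *linear* scalar delayed recursion is due to Levin and May [5]. Bartha and Garab [6] find the exact global stability region for scalar $\tanh$ feedback with a delay of one step.

In continuous time, Kaplan and Yorke [7] construct solutions with $y(t+2)=-y(t)$ for scalar equations with odd feedback and unit delay. The closest result to ours is the converse of López-Nieto [8]: for scalar $C^2$ symmetric monotone feedback with a locally non-constant period map, all periodic solutions are of this type. Its proof uses a Poincaré–Bendixson theory that is not available for general networks. For systems, Guo and Yu [9] obtain such solutions as critical points of an action functional. In discrete time, Kennedy [10] shows that monotonicity alone permits chaos, even for a scalar equation.

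Without delay, period-two behavior is known for symmetric threshold networks [11], and for normalized gradient descent [12] and sharpness-aware minimization [13] on quadratics. Reversing the sign of alternate iterates to expose a potential appears in [13].

Our functional is a discrete action of the type in [9], evaluated on a sliding window. Its decrease rests on the convexity inequality behind the Zames–Falb multipliers for odd monotone nonlinearities [14]. To our knowledge, it has not been observed before that this action decreases along all trajectories.

### B. MAIN CONTRIBUTIONS

We work on a fixed connected undirected network, with equalized delays and an odd monotone nonlinearity on gradient differences. For quadratic costs, we (i) prove the reflection law above and give a condition for boundedness, (ii) prove convergence to a single cycle for signum powers with exponent in $(0,1)$, and (iii) determine the exact step-size threshold for the sector-bounded class of [1], which includes logarithmic quantizers. For smooth strongly convex costs, we (iv) bound the error of the average under signum powers, and remove it by a local correction in the double time-scale scheme. Explicit orbits show that monotonicity and delay equalization cannot simply be dropped.

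### C. PAPER ORGANIZATION

Section II gives the model and preliminary lemmas. Sections III and IV treat quadratic and general costs, respectively. Section V contains examples, and Section VI concludes.

## II. PROBLEM STATEMENT

*General Notation:* $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean, $(t)_+=\max\{t,0\}$, and $\operatorname{sgn}^\nu(z)=\operatorname{sgn}(z)|z|^\nu$. For an integer $\tau\ge0$, put

$$N=2\tau+1,\qquad \theta=2\sin\frac{\pi}{4\tau+2}.$$

A group of $n\ge2$ agents solves

$$\min_{\mathbf x\in\mathcal S_b}F(\mathbf x)=\sum_{i=1}^nf_i(x_i),\qquad \mathcal S_b=\{\mathbf x:\mathbf 1^\top\mathbf x=b\}.$$

**Assumption 1:** Each $f_i$ is $C^2$, with $0<2v\le f_i''\le2u$.

The optimizer $\mathbf x^*$ is the unique feasible point at which $\nabla F$ has the form $\psi^*\mathbf 1$. We write $\overline F=F-F(\mathbf x^*)$.

**Assumption 2:** The network is fixed, undirected, and connected, with link weights $W_{ij}=W_{ji}>0$ and Laplacian $L$.

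**Assumption 3:** The map $g:\mathbb R\to\mathbb R$ is odd and non-decreasing. It need not be continuous.

These assumptions hold throughout Sections II–IV. The protocol is

$$x_i(k+1)=x_i(k)-\eta\sum_{j\in\mathcal N_i}W_{ij}\,g\big(f_i'(x_i(k-\tau))-f_j'(x_j(k-\tau))\big),\quad k\ge\tau, \tag{1}$$

with step size $\eta>0$ and arbitrary $\mathbf x(0),\dots,\mathbf x(\tau)\in\mathcal S_b$.

This is the node-based protocol [1, Eq. (16)] with linear links, also studied in [2]. It accommodates heterogeneous time-varying transmission delays bounded by $\overline\tau$ through either of two schemes from [1]:

- Each message is held until it is exactly $\overline\tau$ steps old [1, Remark 2]. Then $\tau=\overline\tau$.
- Agents update once every $\overline\tau+1$ steps, which is the double time-scale scheme [1, Sec. IV-A]. Then $k$ counts updates and $\tau=0$.

Oddness keeps every $\mathbf x(k)$ feasible. Hence the two-point average

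$$\widehat{\mathbf x}(k)=\tfrac12\big(\mathbf x(k)+\mathbf x(k+N)\big)$$

is also feasible. Each agent computes its entry at time $k+N$ from its own past states.

### A. PRELIMINARY DEFINITIONS AND LEMMAS

Orient each link $e=(i,j)$ and define $\boldsymbol\beta_e$ by $\boldsymbol\beta_e^\top\mathbf p=p_i-p_j$. For $H=\operatorname{diag}(h_i)$ with all $h_i>0$, let $\Lambda_2$ and $\Lambda_n$ be the smallest and largest nonzero eigenvalues of $H^{1/2}LH^{1/2}$.

Set $\mathcal Y=(H^{-1/2}\mathbf 1)^\perp$ and $\omega_e=\sqrt{\eta W_e}$. For $\mathbf y\in\mathcal Y$, define

$$(C\mathbf y)_e=\omega_e\boldsymbol\beta_e^\top H^{1/2}\mathbf y,\qquad \gamma_e(z)=\omega_e\,g(z/\omega_e),\qquad \phi_e(z)=\int_0^z\gamma_e,$$

$$\Phi(\mathbf y)=\sum_e\phi_e((C\mathbf y)_e),\qquad \mathbf s(\mathbf y)=C^\top\gamma(C\mathbf y),$$

where $\gamma$ acts entrywise. The function $\Phi$ is even, convex, and nonnegative, and $\mathbf s(\mathbf y)\in\mathcal Y$ is a subgradient at $\mathbf y$. Each $\gamma_e$ has the same sector and slope bounds as $g$, on correspondingly rescaled intervals. Also,

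$$\eta\Lambda_2\|\mathbf y\|^2\le\|C\mathbf y\|^2\le\eta\Lambda_n\|\mathbf y\|^2. \tag{2}$$

**Lemma 1:** Let the costs be quadratic with $f_i''=h_i$. Then $\mathbf y_k=H^{1/2}(\mathbf x(k)-\mathbf x^*)$ lies in $\mathcal Y$, and (1) is equivalent to

$$\mathbf y_{k+\tau+1}=\mathbf y_{k+\tau}-\mathbf s(\mathbf y_k),\qquad k\ge0. \tag{3}$$

*Proof:* Feasibility gives $\mathbf y_k\in\mathcal Y$. Substitute $\nabla F(\mathbf x(k))=\psi^*\mathbf 1+H^{1/2}\mathbf y_k$ in (1) and multiply by $H^{1/2}$. ■

**Lemma 2:** Any vectors $p_0,\dots,p_\tau$ satisfy

$$2\theta\langle p_0,p_\tau\rangle+\sum_{j=0}^{\tau-1}\|p_{j+1}-p_j\|^2\ge\theta^2\sum_{j=0}^{\tau}\|p_j\|^2.$$

*Proof:* It suffices to treat scalars. For $\tau=0$ we have $\theta=2$ and equality holds. For $\tau\ge1$, let $B$ be the symmetric bilinear form whose quadratic form is the left side minus the right side.

Every sinusoid $c_j=A\cos(\pi j/N+\varphi)$ satisfies

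$$c_{j+N}=-c_j,\qquad c_{j+1}-c_j=-\theta c_{j-\tau},\qquad 2c_j-c_{j-1}-c_{j+1}=\theta^2c_j.$$

Summation by parts therefore gives, for every $r$,

$$B(c,r)=r_0(\theta c_\tau-c_0+c_{-1})+r_\tau(\theta c_0+c_{\tau+1}-c_\tau)=0.$$

Since $0<\pi\tau/N<\pi$, we may choose $c$ with $c_0=p_0$ and $c_\tau=p_\tau$. Then $r=p-c$ vanishes at both ends, and $B(p,p)=B(r,r)$. If $\tau=1$, then $r=0$. Otherwise $B(r,r)\ge0$, because the least eigenvalue of the Dirichlet second-difference matrix of order $\tau-1$ is $4\sin^2(\pi/(2\tau))\ge\theta^2$. ■

For a block $Y=(Y^0,\dots,Y^{N-1})\in\mathcal Y^N$, define

$$JY=(Y^1,\dots,Y^{N-1},-Y^0),\qquad T=J^\tau-J^{\tau+1},\qquad Q(Y)=\langle Y,J^\tau Y\rangle.$$

For any sequence $(\mathbf y_k)$ in $\mathcal Y$, let $Y_k=(\mathbf y_k,\dots,\mathbf y_{k+2\tau})$. Let $S_k$ be the block with entries $S_k^j=\mathbf y_{k+j+\tau}-\mathbf y_{k+j+\tau+1}$.

**Lemma 3:** The following hold.

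(a) $Q(Y)=\frac12\langle Y,TY\rangle$, $\nabla Q(Y)=TY$, and $\theta\|Y\|\le\|TY\|\le2\|Y\|$.

(b) $Q(Y_{k+1})-Q(Y_k)=\langle\mathbf y_{k+\tau+1}-\mathbf y_{k+\tau},\ \mathbf y_k+\mathbf y_{k+N}\rangle$.

(c) $TY_k-S_k=E(Y_k+Y_{k+N})$ for a fixed linear map $E$ with $\|E\|\le2$.

*Proof:* (a) The map $J$ is orthogonal and $J^N=-I$, so $T=J^\tau+J^{-\tau}$. This gives the first two claims. The eigenvalues of $J$ are $N$th roots of $-1$, whose distances from $1$ lie in $[\theta,2]$. Now use $T=J^\tau(I-J)$.

(b) Written out,

$$Q(Y_k)=\sum_{j=0}^{\tau}\langle\mathbf y_{k+j},\mathbf y_{k+j+\tau}\rangle-\sum_{j=0}^{\tau-1}\langle\mathbf y_{k+j},\mathbf y_{k+j+\tau+1}\rangle. \tag{4}$$

When $k$ increases by one, the first sum changes by $\langle\mathbf y_{k+\tau+1},\mathbf y_{k+N}\rangle-\langle\mathbf y_k,\mathbf y_{k+\tau}\rangle$. The second changes by $\langle\mathbf y_{k+\tau},\mathbf y_{k+N}\rangle-\langle\mathbf y_k,\mathbf y_{k+\tau+1}\rangle$. Subtracting gives (b).

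(c) Put $\delta_i=0$ for $0\le i<N$, and $\delta_i=-(\mathbf y_{k+i-N}+\mathbf y_{k+i})$ for $N\le i<2N$. The $j$th entry of $TY_k-S_k$ is $\delta_{j+\tau}-\delta_{j+\tau+1}$, which proves (c). ■

## III. SOLUTION FOR QUADRATIC COSTS

In this section $f_i''=h_i$ is constant. Define

$$V(Y)=Q(Y)-\sum_{j=0}^{N-1}\Phi(Y^j),\qquad V_k=V(Y_k).$$

### A. A FUNCTIONAL THAT NEVER INCREASES

Write $\mathbf z_k=C\mathbf y_k$, and let $D_k$ be the convexity gap between $\mathbf y_k$ and the reflected point $-\mathbf y_{k+N}$:

$$\begin{aligned}D_k&=\Phi(-\mathbf y_{k+N})-\Phi(\mathbf y_k)+\langle\mathbf s(\mathbf y_k),\mathbf y_k+\mathbf y_{k+N}\rangle\\&=\sum_e\int_{z_{k,e}}^{-z_{k+N,e}}\big(\gamma_e(t)-\gamma_e(z_{k,e})\big)\,dt.\end{aligned} \tag{5}$$

Every term of the sum is nonnegative. Suppose that all difference quotients of $g$ are at least $\sigma>0$ on a symmetric interval containing the gradient differences at times $k$ and $k+N$. Then (2) and (5) give

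$$D_k\ge\tfrac12\sigma\eta\Lambda_2\|\mathbf y_k+\mathbf y_{k+N}\|^2. \tag{6}$$

**Lemma 4 (Descent):** If $\mathbf y_{k+\tau+1}=\mathbf y_{k+\tau}-\mathbf s(\mathbf y_k)+\mathbf w_k$, then

$$V_{k+1}-V_k=-D_k+\langle\mathbf w_k,\mathbf y_k+\mathbf y_{k+N}\rangle.$$

In particular, $V_k$ is non-increasing along (3) for every $\eta>0$.

*Proof:* By Lemma 3(b),

$$V_{k+1}-V_k=\langle\mathbf w_k-\mathbf s(\mathbf y_k),\mathbf y_k+\mathbf y_{k+N}\rangle-\Phi(\mathbf y_{k+N})+\Phi(\mathbf y_k).$$

Since $\Phi$ is even, this is the stated expression. ■

The function $V$ need not be bounded below on $\mathcal Y^N$. The next lemma bounds it on the windows that trajectories produce.

**Lemma 5 (Lower Bound):** Suppose that $\Phi(\mathbf y)\le\frac K2\|\mathbf y\|^2+c$ on $\mathcal Y$, with $0<K<\theta$. Then, along (3),

$$V_k\ge\frac{\theta-K}{2}\sum_{j=\tau}^{2\tau}\|\mathbf y_{k+j}\|^2-Nc.$$

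*Proof:* The subgradient inequality at $\mathbf y$, evaluated at the point $\mathbf s(\mathbf y)/K$, gives

$$\langle\mathbf y,\mathbf s(\mathbf y)\rangle-\Phi(\mathbf y)\ge\frac{\|\mathbf s(\mathbf y)\|^2}{2K}-c. \tag{7}$$

Put $p_j=\mathbf y_{k+\tau+j}$, so that $\mathbf s(\mathbf y_{k+j})=p_j-p_{j+1}$. By (4) and (7),

$$\begin{aligned}V_k&=\langle p_0,p_\tau\rangle+\sum_{j=0}^{\tau-1}\big[\langle\mathbf y_{k+j},\mathbf s(\mathbf y_{k+j})\rangle-\Phi(\mathbf y_{k+j})\big]-\sum_{j=0}^\tau\Phi(p_j)\\&\ge\langle p_0,p_\tau\rangle+\frac1{2K}\sum_{j=0}^{\tau-1}\|p_{j+1}-p_j\|^2-\frac K2\sum_{j=0}^\tau\|p_j\|^2-Nc.\end{aligned}$$

Now use $1/K\ge1/\theta$ and Lemma 2. ■

### B. PROOF OF EXACT RECOVERY

Let $\mathcal K_\infty=\limsup_{z\to\infty}g(z)/z$.

**Theorem 1 (Reflection Law):** Consider (1) with quadratic costs.

(i) If $\eta\mathcal K_\infty\Lambda_n<\theta$, every trajectory is bounded. This holds for all $\eta$ and $\tau$ when $\mathcal K_\infty=0$.

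(ii) If $g$ is strictly increasing, every bounded trajectory satisfies $\widehat{\mathbf x}(k)\to\mathbf x^*$. If the difference quotients of $g$ are bounded away from zero on bounded intervals, then also $\sum_k\overline F(\widehat{\mathbf x}(k))<\infty$.

(iii) If $g$ is continuous, as in clipping, every bounded trajectory satisfies $\mathbf x(k+2N)-\mathbf x(k)\to\mathbf 0$.

*Proof:* (i) Choose $\mathcal K'>\mathcal K_\infty$ with $K=\eta\mathcal K'\Lambda_n<\theta$. Each $\phi_e(z)-\mathcal K'z^2/2$ is bounded above, so Lemma 5 applies by (2). Since $V_k\le V_0$, the trajectory is bounded.

(ii) Along a bounded trajectory $V_k$ is bounded, so $\sum_kD_k<\infty$ by Lemma 4. Fix a link $e$ and $\epsilon>0$, and let $R$ bound $|z_{k,e}|$.

Every subinterval of $[-R,R]$ of length $\epsilon/2$ contains two consecutive points of the finite grid $[-R,R]\cap\frac\epsilon4\mathbb Z$. Hence $\gamma_e$ increases across it by at least some fixed $\delta>0$. If $|z_{k,e}+z_{k+N,e}|\ge\epsilon$, the corresponding integral in (5) is at least $\epsilon\delta/2$. This can happen only finitely often. Thus $C(\mathbf y_k+\mathbf y_{k+N})\to\mathbf 0$, and (2) gives $\widehat{\mathbf x}(k)\to\mathbf x^*$.

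Under the slope hypothesis, (6) and $\|\mathbf y_k+\mathbf y_{k+N}\|^2=8\overline F(\widehat{\mathbf x}(k))$ give

$$\sum_{k\ge0}\overline F(\widehat{\mathbf x}(k))\le\frac{V_0-\inf_kV_k}{4\sigma\eta\Lambda_2}.$$

(iii) Again $D_k\to0$. At any cluster point $(a,a')$ of $(z_{k,e},-z_{k+N,e})$, the integral in (5) vanishes, so $\gamma_e(a)=\gamma_e(a')$. Hence $\mathbf s(\mathbf y_k)+\mathbf s(\mathbf y_{k+N})\to\mathbf 0$. By (3), the increments of $\mathbf y_k+\mathbf y_{k+N}$ tend to zero. The sum of $N$ consecutive increments is $\mathbf y_{k+2N}-\mathbf y_k$. ■

To identify the limit, we use the Kurdyka–Łojasiewicz inequality [15], [16] in the following form. Let $V$ be $C^1$ and definable in an o-minimal structure, and fix a point $Z^\circ$. Then there are a neighborhood $\mathcal U$ of $Z^\circ$, a number $\delta>0$, and a continuous concave function $\chi$ on $[0,\delta)$ such that

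$$\chi'\big(V(Z)-V(Z^\circ)\big)\,\|\nabla V(Z)\|\ge1 \tag{8}$$

whenever $Z\in\mathcal U$ and $0<V(Z)-V(Z^\circ)<\delta$. Here $\chi(0)=0$, and $\chi$ is $C^1$ with $\chi'>0$ on $(0,\delta)$. Real powers are definable in the real exponential field, which is o-minimal [17].

**Theorem 2 (Convergence to a Cycle):** Let the costs be quadratic. Let $g$ be a finite positive combination of signum powers with positive exponents, the smallest being $\nu<1$. For every bounded trajectory of (1), there is a trajectory $\mathbf x^\circ$ such that

$$\mathbf x^\circ(k+N)=2\mathbf x^*-\mathbf x^\circ(k),\qquad \mathbf x(k)-\mathbf x^\circ(k)\to\mathbf 0.$$

Moreover, $\sum_k\|\widehat{\mathbf x}(k)-\mathbf x^*\|<\infty$. The cycle is nonconstant unless $\mathbf x(k)=\mathbf x^*$ for all large $k$, and for $\tau\ge1$ that exception forces $\mathbf x(k)\equiv\mathbf x^*$. If all exponents are below one, all trajectories are bounded.

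*Proof:* Put $Z_l=(-1)^lY_{lN}$. The function $V$ is even, $C^1$, and definable, and $\nabla V(Y_k)=TY_k-S_k$ along (3). Lemma 4, (6), and Lemma 3(c) give some $\alpha>0$ with

$$V(Z_l)-V(Z_{l+1})\ge\alpha\|Z_{l+1}-Z_l\|^2,\qquad \|\nabla V(Z_l)\|\le2\|Z_{l+1}-Z_l\|. \tag{9}$$

We now follow the standard finite-length argument [16], [18]. Let $Z^\circ$ be a cluster point, and set $v_l=V(Z_l)-V(Z^\circ)$, which decreases to zero. If some $v_l=0$, then $Z_l$ is eventually constant by (9). Otherwise, whenever $Z_l\in\mathcal U$ and $v_l<\delta$, concavity, (8), and (9) give

$$\chi(v_l)-\chi(v_{l+1})\ge\chi'(v_l)(v_l-v_{l+1})\ge\tfrac\alpha2\|Z_{l+1}-Z_l\|.$$

Start at an index for which $\|Z_l-Z^\circ\|+2\chi(v_l)/\alpha$ is smaller than the radius of a ball about $Z^\circ$ inside $\mathcal U$. By induction the sequence stays in that ball, and $\sum_l\|Z_{l+1}-Z_l\|<\infty$.

This proves the summability claim and shows that $Z_l\to Z^\circ$. The sequence $\mathbf x^\circ(k)=\lim_l\mathbf x(k+2lN)$ has the stated properties, and it solves (1) by continuity.

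Next, $\langle\mathbf s(\mathbf y),\mathbf y\rangle\ge c\|\mathbf y\|^{1+\nu}$ for some $c>0$, so $\|\mathbf s(\mathbf y)\|\ge c\|\mathbf y\|^\nu$. By (3), the number $M_k=\sup_{j\ge k}\|\mathbf y_j\|$ satisfies $cM_k^\nu\le2M_k$. Thus either $M_k=0$ or $M_k\ge(c/2)^{1/(1-\nu)}$, so convergence to zero can occur only in finite time.

If $\tau\ge1$ and $M_{k+1}=0$, then (3) gives $\mathbf s(\mathbf y_k)=\mathbf 0$, hence $M_k=0$. Backward induction gives $M_0=0$. The final claim is Theorem 1(i). ■

### C. THE EXACT STEP-SIZE THRESHOLD

For $0<\kappa\le\mathcal K$, let $\mathcal G_{\kappa,\mathcal K}$ be the class of odd non-decreasing maps with $\kappa\le g(z)/z\le\mathcal K$ for $z\ne0$. This is the class of [1, Assumption 3]. Its members may have jumps and flat pieces.

**Theorem 3 (Threshold):** Let the costs be quadratic. Protocol (1) converges to $\mathbf x^*$ for every $g\in\mathcal G_{\kappa,\mathcal K}$ and every feasible initialization if and only if

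$$\eta\mathcal K\Lambda_n<2\sin\frac{\pi}{4\tau+2}. \tag{10}$$

Under (10), convergence is exponential, uniformly over $\mathcal G_{\kappa,\mathcal K}$.

*Proof:* For necessity, take $g(z)=\mathcal Kz$. The top eigenmode obeys $\zeta_{k+1}=\zeta_k-K\zeta_{k-\tau}$ with $K=\eta\mathcal K\Lambda_n$. All solutions of this recursion tend to zero if and only if $0<K<2\cos(\pi\tau/N)=\theta$ [5].

For sufficiency, assume $K<\theta$. All constants below are independent of $g$.

*Step 1: Two estimates.* Lemma 5 applies with $c=0$. For $j<\tau$, we also have

$$\kappa\eta\Lambda_2\|\mathbf y_{k+j}\|\le\|\mathbf s(\mathbf y_{k+j})\|=\|\mathbf y_{k+j+\tau}-\mathbf y_{k+j+\tau+1}\|.$$

Together with Lemma 3(a) and $\Phi\ge0$, these give some $c_1>0$ with

$$c_1\|Y_k\|^2\le V_k\le\|Y_k\|^2. \tag{11}$$

Put $a=z_{k,e}$ and $a'=-z_{k+N,e}$. The term of link $e$ in (5) equals

$$\phi_e(a')+\big[a\gamma_e(a)-\phi_e(a)\big]-a'\gamma_e(a).$$

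Here $\phi_e(a')\ge\kappa a'^2/2$. The bracket is at least $\gamma_e(a)^2/(2\mathcal K)$, by the scalar form of (7). Consequently,

$$D_k\ge\frac{\kappa^2}{2\mathcal K}(a^2+a'^2)-\mathcal K(aa')_+. \tag{12}$$

*Step 2: A limiting sequence.* We claim that some integer $M\ge1$ satisfies $V_M\le(1-1/M)V_0$ for every $g$ in the class and every trajectory. By time invariance and (11), this proves the theorem.

Suppose not. For each $M$, choose a counterexample; it has $V_0>0$. Divide its states $\mathbf y_k$ and outputs $\mathbf q_k=\gamma(\mathbf z_k)$ by $\sqrt{V_0}$. By (11), a diagonal subsequence converges to bounded sequences, denoted by the same letters, with

$$\mathbf y_{k+\tau}-\mathbf y_{k+\tau+1}=C^\top\mathbf q_k,\qquad |q_{k,e}|\le\mathcal K|z_{k,e}|,\qquad \|Y_k\|\ge1.$$

Each counterexample has $\sum_{k<M}D_k\le V_0/M$. In the limit, therefore, the right side of (12) is nonpositive. Thus $a$ and $a'$ either both vanish or have the same strict sign. It follows that the sign of $(-1)^lz_{j+lN,e}$ does not depend on $l$.

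*Step 3: Alternating averages.* Let $C$ act on each entry of a block, and define

$$\overline Y=\frac1P\sum_{l=0}^{P-1}(-1)^lY_{lN},\qquad \overline U=\frac1P\sum_{l=0}^{P-1}(-1)^l(\mathbf q_{lN},\dots,\mathbf q_{lN+2\tau}).$$

By Step 2, no cancellation occurs in any coordinate of $C\overline Y$. Hence $|\overline U|\le\mathcal K|C\overline Y|$ coordinatewise. Likewise, the $\ell_1$ norm of $C\overline Y$ is the mean of the $\ell_1$ norms of the $CY_{lN}$, and so is at least $\sqrt{\eta\Lambda_2}$.

By Lemma 3(c) and telescoping,

$$T\overline Y-C^\top\overline U=\tfrac1PE\big(Y_0-(-1)^PY_{PN}\big)=O(1/P).$$

Lemma 3(a) and (2) now give $\theta\|\overline Y\|\le K\|\overline Y\|+O(1/P)$. This is impossible for large $P$, since $K<\theta$ and $\|\overline Y\|$ stays away from zero. ■

### D. DISCUSSIONS

**Remark 1 (Link nonlinearities):** The link-based protocol of [1] with a common delay is

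$$\mathbf x(k+1)=\mathbf x(k)-\eta Lg(\nabla F(\mathbf x(k-\tau))).$$

For quadratic costs with $\psi^*=0$, it also takes the form (3). Use $\mathcal Y=\mathbf 1^\perp$ and

$$\mathbf y=(\eta L)^{-1/2}(\mathbf x-\mathbf x^*),\qquad C=H^{1/2}(\eta L)^{1/2},\qquad \gamma_i(z)=g(\sqrt{h_i}z)/\sqrt{h_i}.$$

Inequality (2) still holds, so Theorems 1–3 apply. The restriction on $\psi^*$ matters. If $\psi^*\ne0$ lies inside a cell of a logarithmic quantizer, all feasible points near $\mathbf x^*$ are equilibria of this protocol.

**Remark 2 (Continuous time):** Let $\Phi$ be any even, strictly convex, $C^1$ function on $\mathbb R^d$. Along $\dot{\mathbf y}(t)=-\nabla\Phi(\mathbf y(t-1))$, define

$$V(t)=\langle\mathbf y(t+1),\mathbf y(t+2)\rangle+\int_t^{t+1}\langle\mathbf y,\nabla\Phi(\mathbf y)\rangle-\int_t^{t+2}\Phi(\mathbf y).$$

Differentiation gives

$$-\dot V(t)=\Phi(-\mathbf y(t+2))-\Phi(\mathbf y(t))+\langle\nabla\Phi(\mathbf y(t)),\mathbf y(t)+\mathbf y(t+2)\rangle\ge0.$$

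For a bounded solution, this gap is integrable and uniformly continuous, so it tends to zero. Strict convexity and compactness then give $\mathbf y(t)+\mathbf y(t+2)\to\mathbf 0$. For purely delayed gradient feedback, this extends the symmetry conclusion of [8] to every dimension and, asymptotically, to every bounded solution.

## IV. SOLUTION FOR NON-QUADRATIC COSTS

### A. SECOND-ORDER ACCURACY

**Theorem 4:** Let each $f_i''$ be locally Lipschitz, and let $g=\operatorname{sgn}^\nu$ with $0<\nu<1$. For $0<\eta\le1$, put $\rho=\eta^{1/(1-\nu)}$. There are positive constants $A_0,A_1,A_2$, independent of $\eta$ and the initialization, such that every trajectory of (1) that is not eventually equal to $\mathbf x^*$ satisfies

$$A_0\rho\le\limsup_{k\to\infty}\|\mathbf x(k)-\mathbf x^*\|\le A_1\rho,$$

$$\limsup_{P\to\infty}\Big(\frac1P\sum_{k<P}\|\widehat{\mathbf x}(k)-\mathbf x^*\|^2\Big)^{1/2}\le A_2\rho^2.$$

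*Proof:* Constants may depend on the costs, $b$, the network, $\nu$, and $\tau$. Write $\asymp$ for equality up to such constants. Put $r=\overline F^{1/2}$ and

$$G(\mathbf x)=\sum_eW_e\boldsymbol\beta_e\,g(\boldsymbol\beta_e^\top\nabla F(\mathbf x)).$$

On $\mathcal S_b$, Assumptions 1 and 2 give $r\asymp\|\mathbf x-\mathbf x^*\|\asymp\max_e|\boldsymbol\beta_e^\top\nabla F|$. Since $\mathbf 1^\top G=0$, it follows that

$$\nabla F^\top G\asymp r^{1+\nu},\qquad \|G\|\asymp r^\nu. \tag{13}$$

*Step 1: The amplitude.* Write $r_j=r(\mathbf x(j))$. Suppose $k\ge2\tau$ and $r_j\le R$ for $k-2\tau\le j\le k$, and set $\epsilon=\eta R^{\nu-1}$. The steps at times $k-\tau,\dots,k$ have norm $O(\epsilon R)$. Smoothness and (13) give

$$|r_k^2-r_{k-\tau}^2|=O(\epsilon R^2),\qquad r_{k+1}^2\le r_k^2-c\,\epsilon R^2(r_{k-\tau}/R)^{1+\nu}+O(\epsilon^2R^2).$$

If $R/\rho$ exceeds a sufficiently large constant, then $\epsilon$ is small. Considering separately $r_k^2\ge R^2/4$ and $r_k^2<R^2/4$, we obtain

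$$r_{k+1}^2\le\max\{r_k^2-c'\epsilon R^2,\ R^2/2\}.$$

So the bound $R$ persists and is eventually replaced by $R/\sqrt2$. Starting from a large $R$ and repeating proves the upper bound.

For the lower bound, (1) and (13) show that $M_k=\sup_{j\ge k}\|\mathbf x(j)-\mathbf x^*\|$ satisfies $c\eta M_k^\nu\le2M_k$. Since $M_k>0$, we get $M_k\ge A_0\rho$.

*Step 2: The average.* Use the objects of Section II with $H=\nabla^2F(\mathbf x^*)$. Let $\Pi$ be the orthogonal projection onto $\mathcal Y$, and define

$$\mathbf y_k=\Pi H^{-1/2}\nabla F(\mathbf x(k)).$$

The vectors $H^{1/2}\mathbf y_k$ and $\nabla F(\mathbf x(k))$ differ by a multiple of $\mathbf 1$. Hence $\mathbf s(\mathbf y_k)=\eta H^{1/2}G(\mathbf x(k))$ exactly.

For large $k$, Step 1 and Taylor's formula give $\mathbf y_k=H^{1/2}(\mathbf x(k)-\mathbf x^*)+O(\rho^2)$. Thus Lemma 4 applies with $\|\mathbf w_k\|=O(\rho^2)$.

The arguments of $g$ are eventually $O(\rho)$, where its slope is at least $c\rho^{\nu-1}=c/\eta$. By (6), $D_k\ge\alpha\|\mathbf y_k+\mathbf y_{k+N}\|^2$ with $\alpha>0$ independent of $\eta$. Therefore

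$$V_{k+1}-V_k\le-\tfrac\alpha2\|\mathbf y_k+\mathbf y_{k+N}\|^2+O(\rho^4).$$

Sum this inequality and use the boundedness of $V_k$. The result follows because $\mathbf y_k+\mathbf y_{k+N}=2H^{1/2}(\widehat{\mathbf x}(k)-\mathbf x^*)+O(\rho^2)$. ■

**Remark 3:** The order $\rho^2$ cannot be improved in general. Take two agents with $W_{12}=1$, $b=0$, and $\tau=0$. Choose smooth costs for which $\lambda(t)=f_1'(t)-f_2'(-t)$ has $\lambda(0)=0$ and $\lambda''(0)\ne0$. By the intermediate value theorem, some $p\asymp\rho$ solves $\lambda^{-1}(p)-\lambda^{-1}(-p)=\eta p^\nu$. The states with $x_1=\lambda^{-1}(\pm p)$ form a two-cycle. As $\eta\to0$, its midpoint has error of exact order $\rho^2$.

### B. DOUBLE TIME-SCALE SCHEME: EXACT RECOVERY

Let $\tau=0$, choose $h_i\ge\sup f_i''$, and compute $\Lambda_n$ with this $H$. Set $\mathbf x(-1)=\mathbf x(0)\in\mathcal S_b$, and define

$$\mathbf m_k=\tfrac12(\mathbf x(k)+\mathbf x(k-1)),\qquad \mathbf d_k=\mathbf x(k)-\mathbf m_k,\qquad \mathbf p_k=\nabla F(\mathbf m_k)+H\mathbf d_k.$$

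Agent $i$ sends $p_{k,i}$ in place of its gradient and updates by

$$x_i(k+1)=x_i(k)-\eta\sum_{j\in\mathcal N_i}W_{ij}\,g(p_{k,i}-p_{k,j}). \tag{14}$$

This preserves feasibility, and it coincides with (1) when $f_i''\equiv h_i$.

**Theorem 5:** If $g$ is continuous and strictly increasing and $\eta\mathcal K_\infty\Lambda_n<2$, then $\mathbf m_k\to\mathbf x^*$ under (14). For $g=\operatorname{sgn}^\nu$ with $0<\nu<1$, this holds at every step size.

*Proof:* Let $\Psi(\mathbf p)=\eta\sum_eW_e\int_0^{\boldsymbol\beta_e^\top\mathbf p}g$, so that $2\mathbf d_{k+1}=-\nabla\Psi(\mathbf p_k)$. For $k\ge1$, define

$$U_k=2\overline F(\mathbf m_k)-\mathbf d_k^\top H\mathbf d_k-2\mathbf d_k^\top\mathbf p_{k-1}-\Psi(\mathbf p_{k-1}).$$

Put $\boldsymbol\delta=\mathbf m_{k+1}-\mathbf m_k=\mathbf d_k+\mathbf d_{k+1}$. Since $\nabla^2F\preceq H$, the sum of the first two terms of $U_k$ increases by at most

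$$2\nabla F(\mathbf m_k)^\top\boldsymbol\delta+\boldsymbol\delta^\top H\boldsymbol\delta+(\mathbf d_k-\mathbf d_{k+1})^\top H\boldsymbol\delta=2\mathbf p_k^\top\boldsymbol\delta.$$

Using the evenness of $\Psi$, we obtain

$$U_k-U_{k+1}\ge\Psi(-\mathbf p_k)-\Psi(\mathbf p_{k-1})+\nabla\Psi(\mathbf p_{k-1})^\top(\mathbf p_k+\mathbf p_{k-1})\ge0. \tag{15}$$

The step-size condition gives $\Psi(\mathbf p)\le\frac K2\mathbf p^\top H^{-1}\mathbf p+c$ for some $0<K<2$ and some $c$. The subgradient inequality at $\mathbf p_{k-1}$, evaluated at $-2H\mathbf d_k/K$, then gives

$$U_k\ge2\overline F(\mathbf m_k)+(2/K-1)\mathbf d_k^\top H\mathbf d_k-c.$$

Hence $\mathbf m_k$, $\mathbf d_k$, and $\mathbf p_k$ are bounded, and the gaps in (15) are summable. As in Theorem 1(ii), $\boldsymbol\beta_e^\top(\mathbf p_k+\mathbf p_{k-1})\to0$ for every link.

Oddness and uniform continuity of $g$ on bounded sets give $\mathbf m_{k+1}-\mathbf m_k=\mathbf d_k+\mathbf d_{k+1}\to\mathbf 0$. Thus $\mathbf p_k+\mathbf p_{k+1}-2\nabla F(\mathbf m_k)\to\mathbf 0$, and so $\boldsymbol\beta_e^\top\nabla F(\mathbf m_k)\to0$. Every cluster point of $\mathbf m_k$ is feasible and has equal marginal costs, so it is $\mathbf x^*$. ■

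## V. EXAMPLES

### A. APPLICATION: CPU SCHEDULING

Without its box constraints, the scheduling model [1, Eq. (45)] is quadratic with $h_i=1/\pi_i^{\max}$, where $\pi_i^{\max}$ is the capacity of server $i$. Suppose that the servers run (1) with $g=\operatorname{sgn}^{1/2}$ and buffer their delays to $\tau=6$. By Theorem 2, at any step size, workloads that do not start at the optimum oscillate forever and approach a cycle of period dividing $26$. Each server recovers its optimal workload in the limit by averaging its current value with the value $13$ steps earlier.

### B. ROLE OF THE ASSUMPTIONS

Take $f_i(x)=x^2/2$ and $b=0$, so that $\mathbf x^*=\mathbf 0$. With two agents, let $W_{12}=1$ and $z=x_1-x_2$. Each orbit below is verified by substitution.

*Strict increase.* For two agents with $\tau=0$ and $g=\operatorname{sgn}$, the pair $(t,t-2\eta)$ is a cycle for every $0<t<2\eta$. It is centered only when $t=\eta$. Thus Theorem 1(ii) does not extend to the pure sign function.

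*Monotonicity.* Take two agents with $\tau=2$ and $\eta=1/2$. Let $g$ be odd and piecewise linear, with values $1,23,1,58,58,59$ at $19,39,77,98,99,100$, and with $g(z)=0.59z$ for $z\ge100$. It lies in the sector $[1/77,\,0.6]$, and (10) holds because $0.6<2\sin(\pi/10)$. Yet

$$z=100,\ 99,\ 98,\ 39,\ -19,\ -77,$$

followed by the negatives of these values, is a cycle of period $12$. So Theorem 3 cannot follow from oddness and the sector bounds alone.

*Time-varying delays without buffering.* Take two agents with $g=\operatorname{sgn}^{1/2}$ and $\eta=5/4$, and apply each message on arrival, as in [1, Eq. (32)]. Delay the messages sent at times divisible by three by one step, and leave the others undelayed. Then $z=1,1,-4$ is a cycle with mean $-2/3$. It is attracting, since its multiplier is $-9/16$.

*Unequal constant delays.* Take a path of three agents. Give link $(1,2)$ delay $0$ and $\eta W_{12}=1/2$, and give link $(2,3)$ delay $1$ and $\eta W_{23}=4/15$. Let $g$ be odd and strictly increasing, with values $15,28,30,32,60$ at $1,2,21,26,30$. Then

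$$x_1-x_2=(-30,26,2),\qquad x_2-x_3=(21,-1,-1)$$

is a three-cycle with nonzero mean.

In the last two examples, even the full time average misses the optimizer.

## VI. CONCLUSION

For quadratic costs on a fixed undirected network with equalized delays, bounded chattering under an odd strictly increasing nonlinearity becomes symmetric about the optimizer. The residual can therefore be removed by averaging two local values, without reducing the step size. The functional behind this fact also gives the exact threshold for odd, monotone, sector-bounded nonlinearities, and it yields the extensions to general costs in Section IV. Directed and switching networks are not covered. Exact recovery for non-quadratic costs at the single time-scale, with arbitrary step size, is left for future work.
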